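\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Testing a common invariant subspace of growing dimension\\ in sparse multilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for multilayer networks assume that the layers have a common invariant subspace. We study how well this assumption can be tested when the dimension is large and unknown and the signal is weak. There are finitely many independent layers on $n$ nodes, with positive semidefinite edge probability matrices of rank at most $K\to\infty$. In layer $l$ the edge probabilities are at most $d_l/n$ and the nonzero eigenvalues are at least $a_l\sqrt{d_l}$, where $K\log n=o(d_l)$ and $\log^5n\le d_l\le\sqrt n$. For fixed $a_l$, the minimax separation in squared projection distance has three phases. If $\sum_la_l^2<1$, it is $K^{1-\gamma+o(1)}$ for an explicit $\gamma\in(0,1)$, although in the worst case no estimator recovers a positive fraction of the subspace. If $\min_la_l<1\le\sum_la_l^2$, it is $K^{o(1)}$, and no bounded separation allows consistent testing. If $\min_la_l>1$ and $Kd_l^2=O(n)$, it is of order $\sqrt{K/n}$. If $a_l=a\to0$, all separations of order $K$ are detectable exactly when $a\log^2K\to\infty$. The tests are built from the Bethe Hessian at a complex parameter and run in polynomial time.
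\end{abstract}

\noindent{\bf MSC2020:} 62C20, 05C80, 60B20.\\
{\bf Keywords:} multilayer graphs, common subspace, minimax test, Kesten--Stigum threshold.

\section{Introduction}

A network records which pairs of objects in a system interact. The same objects often interact in several ways: colleagues work, publish and eat together. Each kind of interaction gives one graph on a common node set, and the collection is a multilayer network. A standard way to pool the layers is to assume that their expected adjacency matrices have the same column space, called the common invariant subspace. Estimation under this assumption is studied, for example, in \cite{Arroyo,Agt}.

Yuan and Yao \cite{YY} asked whether the assumption can be checked from the data. For layers of rank one they gave a test that compares weighted degrees, and Yao \cite{Yao} gave an empirical likelihood test. The closest result for general rank is due to Brahma, Agterberg and Chen \cite{BAC}. They compare the empirical eigenprojections of two networks of the same known rank. With $n$ nodes and expected degree $d$, their assumptions force every nonzero eigenvalue to be much larger than $\sqrt{d\log n}$. Their test is calibrated for $d\gg\sqrt n$, where they prove it optimal for fixed rank. For block models with two communities, Gangrade et al.\ \cite{GVNS} showed that large changes can be tested when the signal-to-noise ratio exceeds one constant, and cannot be tested when it is below another.

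These results do not cover networks with many weak latent directions. There the ranks are unknown, the informative eigenvalues may lie inside the noise bulk, and the subspace may be impossible to estimate. In this paper we find the minimax separation in that setting.

Let $\Pi_l$ be the projection onto the subspace of layer $l$, and measure separation by $\max_{l,m}\|\Pi_l-\Pi_m\|_F^2$. The number $L$ of layers is fixed. The edge probability matrices are positive semidefinite of rank at most $K\to\infty$. In layer $l$ the edge probabilities are at most $d_l/n$ and the nonzero eigenvalues are at least $a_l\sqrt{d_l}$, with $a_1=\min_la_l$. For fixed $a_l$, in the sparse range (\ref{range}) below, we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}\hline
Signal strength & Minimax separation\\ \hline
$\sum_la_l^2<1$ & $K^{1-\gamma+o(1)}$\\ \hline
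$a_1<1\le\sum_la_l^2$ & $K^{o(1)}$; no bounded separation suffices\\ \hline
$a_1>1$ & $\sqrt{K/n}$, provided $Kd_l^2=O(n)$\\ \hline
\end{tabular}
\end{center}
The exponent is
\begin{equation}\label{gamma}
\gamma=\gamma(r)=\frac4\pi\arctan\sqrt r,\qquad r=\frac{a_1}{\sqrt{1-a_2^2-\dots-a_L^2}}.
\end{equation}
The first boundary, $\sum_la_l^2=1$, is the form that the multilayer Kesten--Stigum threshold \cite{CNS} takes in this model. Below it no estimator recovers a positive fraction of the subspace in the worst case, yet a change in a vanishing fraction of its directions can be detected. The second boundary is the threshold of the weakest layer alone. We also find how fast the signal may vanish before testing fails altogether. All lower bounds hold for all tests, and all upper bounds are attained in polynomial time.

Two ingredients drive the upper bounds. First, the inverse Bethe Hessian of a sparse inhomogeneous graph is a nearly unbiased estimator of the resolvent of its \emph{expected} adjacency matrix (Lemma \ref{resolvent}). Second, this remains true after preconditioning, and a preconditioner computed from the other layers raises the signal strength from $a_1$ to $r$ (Lemma \ref{boost}).

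Several tools are borrowed. The Bethe Hessian was introduced for clustering in \cite{SKZ}, and its weighted form comes from the zeta function formula of \cite{WF}. Counting its negative eigenvalues is also proposed in \cite{SKZ}; see \cite{DM} for a recent analysis. We invert it with the free probability estimates of \cite{BBvH,BvH}. That a spectrum can be learned without its eigenvectors is known for covariance matrices \cite{KV}. The duality between approximation and least favorable priors follows \cite{CL,WY} and, in its complex analytic form, \cite{PSW}. The second moment calculation for one hidden direction is of the kind used in \cite{MNS,BMNN}.

Section \ref{main} gives the model, the tests, the theorems and two examples. Section \ref{proofs} contains the proofs. The paper is theoretical and reports no simulations.

\vskip 5mm
\noindent{\bf Notation:} $\|X\|$, $\|X\|_F$ and $\|X\|_*$ are the operator, Frobenius and nuclear norms, and $\preceq$ is the semidefinite order. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. The vector of ones is $\one$. Constants $C$ may change from line to line. They do not depend on $n$, and all estimates are uniform over the model class. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

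\section{Main results}\label{main}

We observe $L\ge2$ undirected graphs without loops on $\{1,\dots,n\}$, with adjacency matrices $A_1,\dots,A_L$. The number $L$ is fixed.

\begin{Definition}[Random multilayer low-rank graphs]\label{model}
Let $K$, $p_l>0$ and $a_l>0$ be given, with $a_1=\min_la_l$, and put $d_l=np_l$. The class $\mathcal G_n$ consists of the models in which the $A_{l,ij}$, $i<j$, $l\le L$, are independent Bernoulli$(P_{l,ij})$ variables, where the symmetric matrices $P_l$ satisfy:
\begin{enumerate}
\item[(i)] $0\le P_{l,ij}\le p_l$ for $i\ne j$, and $|P_{l,ii}|\le p_l\sqrt{d_l}$;
\item[(ii)] $P_l$ has at most $K$ nonzero eigenvalues, each of modulus at least $a_l\sqrt{d_l}$;
\item[(iii)] $P_l$ is positive semidefinite.
\end{enumerate}
\end{Definition}

Layers of rank one have the form studied in \cite{YY}. There is no lower bound on the edge probabilities and no condition on the ratios of the eigenvalues. The diagonal bound is weaker than the usual $P_{l,ii}\le p_l$. Throughout we assume
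\begin{equation}\label{range}
K\to\infty,\qquad K\log n=o(d_l),\qquad \log^5n\le d_l\le\sqrt n\qquad(l\le L).
\end{equation}
The second condition excludes little: $\|P_l\|_F^2\le2d_l^2$, so the rank is at most $2d_l/a_l^2$ in any case.

Let $\Pi_l$ be the orthogonal projection onto the column space of $P_l$, and let $\Delta=\max_{l,m}\|\Pi_l-\Pi_m\|_F^2$. The hypotheses are
\[
H_0:\Pi_1=\dots=\Pi_L,\qquad\qquad H_1:\Delta\ge s.
\]
Under $H_0$ we have $P_l=UR_lU^\top$, which is the model of \cite{Arroyo} with positive definite score matrices $R_l$. These need not commute. The minimax risk over $\mathcal G_n$ is
\[
\mathcal R_n(s)=\inf_\varphi\Big\{\sup_{H_0}\E\varphi+\sup_{H_1}\E(1-\varphi)\Big\},
\]
where $\varphi$ ranges over randomized tests. A test may use the bounds $K,p_l,a_l$, but it does not know the ranks.

We now define the statistics. An \emph{edge system} is a family of independent Bernoulli$(q_e)$ variables $A_e$ with weights $c_e>0$. Each $e$ is attached to a pair of distinct nodes, written $e=ij$, and each pair carries at most $L$ of them. Its \emph{mean matrix} $M$ has entries $M_{ij}=\sum_{e=ij}c_eq_e$. For example, layer $l$ with weights $d_l^{-1/2}$ is an edge system, which we call the \emph{whole layer}. Its mean matrix is $M_l=P_l/\sqrt{d_l}$ with the diagonal removed, and $|M_{l,ii}|\le p_l$.

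For $e=ij$, let $E_e$ be the $n\times2$ matrix of the $i$th and $j$th coordinate vectors. Given a real positive definite \emph{base} $\Phi$ and $u\in\mathbb C$, put $w=uc_e$ and
\begin{equation}\label{BH}
H(u)=\Phi^{-1}+\sum_eA_eE_eB_eE_e^\top,\qquad
B_e=\frac1{1-w^2\Phi_{ii}\Phi_{jj}}\begin{pmatrix}w^2\Phi_{jj}&-w\\-w&w^2\Phi_{ii}\end{pmatrix}.
\end{equation}
For $\Phi=I$ and a whole layer with degree matrix $D_l$, this is the Bethe Hessian $(I-wA_l+w^2(D_l-I))/(1-w^2)$. Let $G(u)=H(u)^{-1}$. We set $G(u)=0$ if the inverse does not exist or if its norm exceeds a constant given in Lemma \ref{resolvent}.

Let $\Sigma=\{|x|\le1\}\cup\mathbb R\cup\{\infty\}$. Call a real rational function \emph{admissible} if it has no pole in $\Sigma$. By Cauchy's formula, such a function can be written as $\phi(x)=\int(1-ux)^{-1}d\mu(u)$ with $\mu$ a complex measure in the unit disc (see Lemma \ref{calculus}). We use
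\[
\hat\phi=\int G(u)\,d\mu(u)\qquad\text{to estimate}\qquad\phi_\Phi(M)=\Phi^{1/2}\phi(\Phi^{1/2}M\Phi^{1/2})\Phi^{1/2}.
\]

Fix $\delta\in(0,1/4]$. In every layer, give each pair of nodes an independent label, equal to each of $1,2,3,4$ with probability $\delta$ and to $0$ otherwise. Take admissible functions $g$ and $h$ with $g\ge0$ on $\mathbb R$, $g(0)=1$ and $h(0)=0$. Compute $\hat g_l$ from the whole layer $l$, with a base $\Phi_l$ that depends only on the edges of label $0$ in the other layers. Compute $\hat h_{m,v}$ from the pairs of label $v$ in layer $m$, with weights $d_m^{-1/2}$ and base $I$. Our main statistic is
\begin{equation}\label{stat}
T_{lm}=\tr\big(\hat g_l\,\hat h_{m,1}\hat h_{m,2}\hat h_{m,3}\hat h_{m,4}\big),\qquad l\ne m.
\end{equation}
It measures how much of the subspace of layer $m$ is missing from layer $l$. The choices of $g,h,\delta,\Phi_l$ are made in the proofs.

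\begin{Theorem}\label{thm1}
Assume (\ref{range}). Let the $a_l$ be fixed with $\sum_la_l^2<1$, and let $\gamma$ be given by (\ref{gamma}). For every $\epsilon>0$,
\[
\mathcal R_n(K^{1-\gamma+\epsilon})\to0,\qquad\qquad\mathcal R_n(K^{1-\gamma-\epsilon})\to1.
\]
The first limit is attained by rejecting $H_0$ when $\max_{l\ne m}T_{lm}>K^{1-\gamma+\epsilon/2}$. Moreover, for every estimator $\hat\Pi$ whose values are orthogonal projections of rank at most $K$, there are null models with $\operatorname{rank}\Pi_1=K$ and $\E\tr(\hat\Pi\Pi_1)=o(K)$.
\end{Theorem}

\begin{Theorem}\label{thm2}
Assume (\ref{range}). Let the $a_l$ be fixed with $\sum_la_l^2\ge1$. Then $\mathcal R_n(K^\epsilon)\to0$ for every $\epsilon>0$. If also $a_1<1$, then $\liminf_n\mathcal R_n(s)>0$ for every constant $s$.
\end{Theorem}

When $a_1>1$ a simpler statistic is available. Fix $\rho\in(1/a_1,1)$ and use the whole layer $l$ with base $I$. Let $\hat K_l$ be the total number of negative eigenvalues of $H(\rho)$ and $H(-\rho)$, and put
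\[
\hat\Pi_l=I-\frac1{2\pi}\int_0^{2\pi}G(\rho e^{\mathrm it})\,dt,\qquad
\hat\Delta=\max_{l\ne m}\big\{\hat K_l+\hat K_m-2\tr(\hat\Pi_l\hat\Pi_m)\big\}.
\]

\begin{Theorem}\label{thm3}
Assume (\ref{range}). Let the $a_l$ be fixed with $a_1>1$. Then
\[
\hat\Delta=\Delta+O_P\big(\sqrt{K/n}+K\max_lp_l\big).
\]
Hence, if $Kd_l^2=O(n)$ for all $l$, then $\mathcal R_n(s_n)\to0$ whenever $s_n/\sqrt{K/n}\to\infty$. Conversely, $\mathcal R_n(s_n)\to1$ whenever $s_n=o(\sqrt{K/n})$.
\end{Theorem}

The condition $Kd_l^2=O(n)$ always holds when $d_l\le n^{1/3}$. We do not determine the separation at $a_1=1$, and we claim no optimality when $a_1\to\infty$, which is the regime of \cite{BAC}. The next theorem treats the opposite extreme.

\begin{Theorem}\label{thm4}
Assume (\ref{range}), and let $a_1=\dots=a_L=a\to0$. Then $\mathcal R_n(\epsilon K)\to0$ for every $\epsilon>0$ if and only if $a\log^2K\to\infty$. In that case, for a suitable choice in (\ref{stat}),
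\[
T_{lm}+T_{ml}=\|\Pi_l-\Pi_m\|_F^2+o_P(K).
\]
\end{Theorem}

Thus the distance between the subspaces, divided by $K$, can be estimated even when eigenvalues lie almost a factor $\log^2K$ below the noise level $\sqrt{d_l}$. Testing below the threshold remains possible for indefinite layers, although we do not know the exact exponent for them.

\begin{Proposition}\label{indef}
Assume (\ref{range}), fix the $a_l$, and drop condition (iii) from Definition \ref{model}. Then Theorem \ref{thm3} holds unchanged. If $a_1<1$, then $\mathcal R_n(K^{1-(4/\pi)\arctan a_1+\epsilon})\to0$ for every $\epsilon>0$.
\end{Proposition}

Each value of $G(u)$ costs one matrix inversion. By Lemma \ref{invert} and a union bound over a fine net, $G$ is w.o.p.\ Lipschitz along the contours, with a constant polynomial in $n$. Quadrature therefore computes all the statistics to any inverse polynomial accuracy in polynomial time.

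\begin{Example}
Take $L=2$. If $a_1=a_2=1/2$, then $r=1/\sqrt3$ and $\gamma\approx0.83$. The quantity $\sum_la_l^2$ is half of what estimation requires, and yet about $K^{0.17}$ unshared directions can be detected. If $a_1=a_2=1/10$, then $\gamma\approx0.39$.
\end{Example}

\begin{Example}
Let each layer be a block model with $K$ equal communities, and with edge probabilities $p$ within and $p/2$ between communities. With $d=np$ we may take $a_l=\sqrt d/(2K)$. Here $\|\Pi_l-\Pi_m\|_F^2=2Kf$, where $f$ is the fraction of the ordered pairs in a common community of layer $l$ that are separated in layer $m$. Under (\ref{range}), Theorem \ref{thm4} gives a consistent estimator of $f$ once $d\gg K^2/\log^4K$. The Kesten--Stigum threshold is at $d$ of order $K^2$. Our lower bounds use other members of $\mathcal G_n$, so we claim no optimality among block models.
\end{Example}

\section{Proof of main results}\label{proofs}

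We first analyze $G(u)$. Theorem \ref{thm3} follows most directly from this analysis, so we prove it before the other theorems.

\subsection{The Bethe Hessian as an estimator of the resolvent}

Fix $\beta\in(0,1)$. Consider an edge system, a number $q\in[n^{-1},n^{-1/2}]$ and a deterministic base such that
\begin{equation}\label{sys}
\begin{gathered}
S_{ij}:=\sum_{e=ij}c_e^2q_e\le\frac1n,\qquad c:=\max_ec_e\le\log^{-5/2}n,\qquad q_e\le q,\\
\beta I\preceq\Phi\preceq\beta^{-1}I,\qquad\|\Phi\|_F^2\le n.
\end{gathered}
\end{equation}
Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $J_e=E_e\sigma E_e^\top$ and $W=\sum_ec_e(A_e-q_e)J_e$. Let $\mathcal D$ be diagonal with $\mathcal D_{ii}=\sum_jS_{ij}\Phi_{jj}$. We use the following result.

\begin{Proposition}[{\cite[Section 2.3.2]{BvH}}]\label{free}
Let $X=Z_0+\sum_e\eta_eZ_e$, where $Z_0,Z_e$ are deterministic Hermitian $k\times k$ matrices and the $\eta_e$ are independent, real and centered with variances $v_e$. Suppose $\|\eta_eZ_e\|\le R$ and $\|\sum_ev_eZ_e^2\|\le1$, and that the covariance matrix of the entries of $X$ has norm at most $v^2$. Let $X_{\rm free}=Z_0\otimes1+\sum_e\sqrt{v_e}Z_e\otimes s_e$, where the $s_e$ are free standard semicircular elements. For $t\ge0$, with probability at least $1-2ke^{-t}$, every eigenvalue of $X$ is within
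\[
C\big(v^{1/2}\log^{3/4}k+vt^{1/2}+R^{1/3}t^{2/3}+Rt\big)
\]
of the spectrum of $X_{\rm free}$. The constant $C$ is universal.
\end{Proposition}

\begin{Lemma}\label{invert}
Assume (\ref{sys}).

(a) W.o.p., $\|W\|\le3$, $\sum_{e\ni i}c_e^2A_e\le2$ for all $i$, and, uniformly in $|u|\le1$,
\[
H(u)=\Phi^{-1}-uM-uW+u^2\mathcal D+o(1).
\]

(b) Let $|u|\le1-\beta$. Let $\Gamma$ be a deterministic invertible complex matrix with $\|\Gamma\|\le1/\beta$ and $\|\Gamma-\Phi\|_F=O(n^{1/4})$. Then w.o.p.
\[
\|(\Gamma^{-1}-uW+u^2\mathcal D)^{-1}\|\le(1+o(1))\beta^{-3}.
\]
\end{Lemma}

\begin{proof}
Put $v_e=c_e^2q_e(1-q_e)$ and $\mathcal S[Z]=\sum_ev_eJ_eZJ_e$. The $i$th diagonal entry of $\mathcal S[Z]$ is $\sum_j\sum_{e=ij}v_eZ_{jj}$. Its off-diagonal part has Frobenius norm at most $\|Z\|_F/n$. Since $\|\Gamma\|_F^2\le(1+o(1))n$, we get
\[
\|\mathcal S[I]\|\le1,\qquad\mathcal S[\Gamma]=\mathcal D+o(1),\qquad\|\mathcal S[\Gamma^*\Gamma]\|,\ \|\mathcal S[\Gamma\Gamma^*]\|\le1+o(1).
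\]
Realize $s_e=\ell_e+\ell_e^*$ by creation operators on the full Fock space, so that $\ell_e^*\ell_f$ is $1$ if $e=f$ and $0$ otherwise. Put $\Lambda=\sum_e\sqrt{v_e}J_e\otimes\ell_e$. Then $W_{\rm free}=\Lambda+\Lambda^*$ and $\Lambda^*Z\Lambda=\mathcal S[Z]$. Hence $\|W_{\rm free}\|\le2$, both $\|\Gamma\Lambda\|$ and $\|\Lambda^*\Gamma\|$ are at most $1+o(1)$, and
\[
(I-u\Lambda^*\Gamma)\,\Gamma^{-1}(I-u\Gamma\Lambda)=\Gamma^{-1}-uW_{\rm free}+u^2\mathcal S[\Gamma].
\]
The left side has an inverse of norm at most $(1+o(1))\beta^{-3}$. Apply Proposition \ref{free} to $W$ and to the Hermitian dilation of $\Gamma^{-1}-uW+u^2\mathcal D$, with $R=c$, $v=2n^{-1/2}$ and $t=\log^{9/8}n$. The error is $o(1)$. This proves (b) and the bound on $W$.

By Bernstein's inequality, w.o.p.\ the sums $\sum_{e\ni i}c_e^2A_e$ and $\sum_j\sum_{e=ij}c_e^2\Phi_{jj}A_e$ are within $\sqrt c$ of their means for all $i$. Replacing the denominator of $B_e$ by $1$ changes its entries by $O(c_e^3)$. The resulting change in $H(u)$ has absolute row and column sums $O(c)$. This proves (a).
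\end{proof}

We measure bias in the norm
\[
\|X\|_\diamond=\sup_{Z\ne0}\frac{|\tr(ZX)|}{q\|Z\|_*+n^{-1/2}\|Z\|_F}.
\]
Clearly $\|YXY'\|_\diamond\le\|Y\|\|X\|_\diamond\|Y'\|$ and $\|X\|_\diamond\le\min\{\|X\|/q,\sqrt n\|X\|_F\}$. Taking $Z$ of rank one, or unitary, gives
\begin{equation}\label{norms}
\|X\|\le2n^{-1/2}\|X\|_\diamond,\qquad\|X\|_F\le2\|X\|_\diamond,\qquad\|X\|_*\le2nq\|X\|_\diamond.
\end{equation}

\begin{Lemma}\label{resolvent}
Assume (\ref{sys}). Suppose either that $\Phi=I$, or that the system is a whole layer $l$ and $q=p_l$. Put $\Gamma(u)=(\Phi^{-1}-uM)^{-1}$. Let $\Omega$ be a connected set containing $0$ on which $|u|\le1-\beta$ and $\|\Gamma(u)\|\le1/\beta$. Truncate $G(u)$ at norm $4\beta^{-3}$. Then for $u\in\Omega$ and every deterministic $Z$,
\[
\|\E G(u)-\Gamma(u)\|_\diamond\le C,\qquad\qquad\Var\tr(ZG(u))\le C\|Z\|_F^2/n.
\]
\end{Lemma}

\begin{proof}
By Cauchy--Schwarz, $M_{ij}^2\le Lq/n$. Thus $\|\Gamma-\Phi\|_F=\|u\Gamma M\Phi\|_F\le Cn^{1/4}$. By Lemma \ref{invert}, the event $\mathcal A=\{\|H^{-1}\|\le2\beta^{-3}\}$ holds w.o.p. All quantities below are bounded by a power of $n$, so failures of events that hold w.o.p.\ are negligible in every expectation. We also have
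\begin{equation}\label{diag}
\sum_i|\Gamma_{ii}-\Phi_{ii}|\le Cnq,\qquad\qquad c^2\sum_i|\Gamma_{ii}-\Phi_{ii}|^2\le C.
\end{equation}
Indeed, if $\Phi=I$, then $|\Gamma_{ii}-1|=|u^2(M\Gamma M)_{ii}|\le Cq$. For a whole layer, $\Gamma-\Phi$ is a bounded matrix of rank at most $K$ plus $O(p_l)$. Both sums are then at most $C(K+d_l)\le Cd_l$, and $d_l=nq=c^{-2}$.

Write $\bar G=\E G$, $\mathfrak e(u)=\|\bar G-\Gamma\|_\diamond$ and $\xi_i=G_{ii}-\Phi_{ii}$. In Steps 1--3 we fix $u\ne0$, assume $\mathfrak e(u)\le\log n$, and prove both conclusions. Step 4 removes the assumption.

\emph{Step 1: adding one edge.} Let $G^e$ be the value of $G$ when $A_e$ is set to $1$. On $\mathcal A\cap\{A_e=0\}$ it is a true inverse, since $\|B_e\|=o(1)$. For $e=ij$ we have $B_e^{-1}=-\sigma/w-\diag(\Phi_{ii},\Phi_{jj})$. On this event the Woodbury formula gives
\begin{equation}\label{wood}
G^e=G+GE_e\Theta_eE_e^\top G,\qquad\qquad-B_eE_e^\top G^e=\Theta_eE_e^\top G,
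\end{equation}
where
\begin{equation}\label{theta}
\Theta_e=-(B_e^{-1}+E_e^\top GE_e)^{-1}
=\frac1{(1-wG_{ij})^2-w^2\xi_i\xi_j}\begin{pmatrix}w^2\xi_j&w(1-wG_{ij})\\w(1-wG_{ij})&w^2\xi_i\end{pmatrix}.
\end{equation}
The denominator is always $1+O(c)$.

\emph{Step 2: the variance.} Put $V=GZG$, so $\|V\|_F\le C\|Z\|_F$. By (\ref{wood}) and (\ref{theta}), adding $e$ changes $\tr(ZG)$ by at most
\[
Cc_e(|V_{ij}|+|V_{ji}|)+Cc_e^2(|\xi_j||V_{ii}|+|\xi_i||V_{jj}|).
\]
The Efron--Stein inequality and $S_{ij}\le1/n$ give
\begin{equation}\label{ES}
\Var\tr(ZG)\le\sum_eq_e\E\big[(1-A_e)|\tr Z(G^e-G)|^2\big]\le\frac{C\|Z\|_F^2}n\big(1+c^2\E\|\xi\|^2\big).
\end{equation}
Apply this to each $G_{ii}$. Together with (\ref{norms}) and (\ref{diag}), it yields
\[
\E\|\xi\|^2\le C(1+c^2\E\|\xi\|^2)+8\log^2n+C/c^2.
\]
Hence $c^2\E\|\xi\|^2\le C$, and (\ref{ES}) is the claimed variance bound.

\emph{Step 3: the mean.} Put $\tilde q_e=q_e(1-A_e)/(1-q_e)$. Since $G^e$ is independent of $A_e$, we have $\E[A_eG]=\E[\tilde q_eG^e]$. Take expectations in $HG=I$ and use the second identity in (\ref{wood}). Up to a negligible error,
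\begin{equation}\label{mean}
\bar G-\Gamma=\Gamma\,\E[RG],\qquad\qquad R=\sum_e\tilde q_eE_e\Theta_eE_e^\top-uM.
\end{equation}
Write $\Theta_e=w\sigma+w^2\diag(\xi_j,\xi_i)+\Theta_e'$. We treat the three contributions to $R$ in turn.

The first, combined with $-uM$, is $u\sum_ec_e(\tilde q_e-q_e)J_e$. Here $\tilde q_e-q_e=-q_e(A_e-q_e)/(1-q_e)$. So this is $-2uq$ times the matrix $W$ of a system with smaller weights, and it is $O(q)$ w.o.p.

The second is diagonal, with entries $u^2\sum_j\sum_{e=ij}\tilde q_ec_e^2\xi_j$. Replacing $\tilde q_e$ by $q_e$ costs $O(q)$ w.o.p., by Lemma \ref{invert}(a), and leaves the entries $u^2\sum_jS_{ij}\xi_j$. By Step 2 each of these has variance at most $C/n^2$. Replacing them by their means therefore costs $Cn^{-1/2}$ in expected Frobenius norm. By (\ref{diag}), replacing $\E\xi_j$ by $(\bar G-\Gamma)_{jj}$ costs $O(q)$. What remains is a deterministic matrix $R_0$ with
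\[
\|R_0\|\le|u|^2z,\qquad\qquad z:=\|\bar G-\Gamma\|_*/n.
\]

For the third, put $\epsilon_{ij}=|G_{ij}|+c|\xi_i\xi_j|$. By (\ref{theta}), the off-diagonal entries of $\Theta_e'$ are $O(c_e^2\epsilon_{ij})$, and its entry at node $i$ is $O(c_e^3|\xi_j|\epsilon_{ij})$. Its contribution to $R$ thus has off-diagonal entries at most $C\epsilon_{ij}/n$ and diagonal entries at most $C(c\|\xi\|+c^2\|\xi\|^2)/n$. As $\|G\|_F$ and $\|\xi\|$ are at most $C\sqrt n$, its Frobenius norm is at most $Cn^{-1/2}(1+c^2\|\xi\|^2)$.

Altogether $\E\|R-R_0\|_\diamond\le C$. So (\ref{mean}) becomes
\[
\bar G-\Gamma=\Gamma R_0\bar G+X,\qquad\qquad\|X\|_\diamond\le C.
\]
Both $\|\Gamma\|_F$ and $\|\bar G\|_F$ are at most $(1+o(1))\sqrt n$, the latter because $\mathfrak e(u)\le\log n$. Taking nuclear norms gives $z\le(1+o(1))|u|^2z+Cq$. Hence $z\le Cq$, so $\|R_0\|_\diamond\le C$ and $\mathfrak e(u)\le C$.

\emph{Step 4: continuity.} We have $\mathfrak e(0)=0$. The matrices $H(u)$ and $\Gamma(u)^{-1}$ are $Cn$-Lipschitz in $u$. Hence $|\mathfrak e(u)-\mathfrak e(u')|\le1$ for $u,u'\in\Omega$ with $|u-u'|\le n^{-10}$. By Step 3, $\mathfrak e$ takes no value in $(C,\log n]$. Since $\Omega$ is connected, $\mathfrak e\le C$ on $\Omega$.
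\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\emph{Upper bound.} Let $\Omega$ be the circle $|u|=\rho$ together with the segment from $0$ to $\mathrm i\rho$. Since $\rho a_1>1$, the matrix $(I-uM_l)^{-1}$ is bounded on $\Omega$, and its average over the circle is $I-\Pi_l$. It differs from $\Gamma(u)$ by $O(p_l)$. Lemma \ref{resolvent}, with a small $\beta$, gives
\begin{equation}\label{pihat}
\|\E\hat\Pi_l-\Pi_l\|_\diamond\le C,\qquad\qquad\Var\tr(Z\hat\Pi_l)\le C\|Z\|_F^2/n.
\end{equation}

Put $H^\circ(u)=H(u)+uM_l=I-uW+u^2\mathcal D+o(1)$. Apply Lemma \ref{invert}(b) on a net of polynomial size. W.o.p., $H^\circ(u)^{-1}$ is bounded on the disc $|u|\le\rho$ (take $\Gamma=I$), and $G=H^{-1}$ on the circle. The function $H^\circ(u)^{-1}$ is then analytic, so its average over the circle is $I$. Thus $\hat\Pi_l$ is an average of the matrices $H^\circ(u)^{-1}-H(u)^{-1}$, which are bounded and have rank at most $K$. It follows that $\E\|\hat\Pi_l\|_*\le CK$ and $\E\|\hat\Pi_l\|_F^2\le CK$.

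The layers are independent. By (\ref{pihat}) and the Efron--Stein inequality, $\Var\tr(\hat\Pi_l\hat\Pi_m)\le CK/n$. The bias is
\[
\tr\big((\E\hat\Pi_l-\Pi_l)\E\hat\Pi_m\big)+\tr\big(\Pi_l(\E\hat\Pi_m-\Pi_m)\big)=O\big(\sqrt{K/n}+K(p_l+p_m)\big).
\]

It remains to show that $\hat K_l=\operatorname{rank}P_l$ w.o.p. By continuity from $u=0$, we have $0\prec H^\circ(\pm\rho)\preceq6I$. Lemma \ref{invert}(b) with $\Gamma=(I\mp t\rho M_l)^{-1}$, again on a net, shows that $H^\circ(\pm\rho)\mp t\rho M_l$ is invertible for all $t\in[1,7]$. Its number of negative eigenvalues is therefore constant in $t$. At $t=1$ it equals $H(\pm\rho)$. At $t=7$ it is negative definite on the positive eigenspace of $\pm M_l$ and positive definite on the orthogonal complement. This proves the claim, and with it the bound on $\hat\Delta$. The test rejects when $\hat\Delta>s_n/2$.

\emph{Lower bound.} Let $X$ and $Z$ be $n\times(K-1)$ matrices. The first $\lfloor n/2\rfloor$ rows of $X$ and the remaining rows of $Z$ consist of independent random signs. All other entries are zero. With $b=3\max_la_l$ and $\epsilon^2=3s_n/K$, put
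\[
P_l=\tfrac12p_l\one\one^\top+b\sqrt{p_l/n}\,X_lX_l^\top.
\]
Under the null, $X_l=X$ for all $l$. Under the alternative, $X_1$ is changed to $X+\epsilon Z$. Note that $\epsilon^4nK\to0$.

The Gram matrix of $(\one,X_l)/\sqrt n$ is $\diag(1,\frac12I)+o_P(1)$, because $K^2=o(n)$. This gives condition (ii) of Definition \ref{model}. Condition (i) follows from Hoeffding's inequality and $K\log n=o(d_l)$. Also $\E\|\Pi_2Z\|_F^2\le K^2$. So under the alternative, with probability tending to one,
\[
\Delta\ge\|(I-\Pi_2)X_1\|_F^2/\|X_1\|^2\ge\epsilon^2K/3=s_n.
\]
Fix an $X$ with $\|X\|^2\le n$ for which all this holds with probability $1-o(1)$ over $Z$, and condition $Z$ on that event.

Every pair whose probability is changed has null probability $p_1/2$. Let $Z,Z'$ be independent unconditioned copies, and let $\lambda=2b^2/(1-p_1/2)$. Using $1+x\le e^x$, the second moment of the likelihood ratio is at most
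\[
(1+o(1))\,\E\exp\Big\{\frac{\lambda\epsilon^2}n\tr(ZX^\top XZ'^\top)+\frac{\lambda\epsilon^4}{2n}\|Z^\top Z'\|_F^2\Big\}.
\]
Separate the two terms by Cauchy--Schwarz. Given $Z$, the first is a weighted sum of signs, and its doubled exponential moment is at most $\exp(2\lambda^2\epsilon^4nK)\to1$. For the second, Jensen's inequality over the $(K-1)^2$ entries gives the bound $(1-2\lambda\epsilon^4K^2)^{-1/2}\to1$. So the total variation distance tends to zero. \qed

\subsection{Proof of Theorem \ref{thm1}: the upper bound}

We need four lemmas. Fix a nonzero admissible $\psi$. For a real polynomial $Q$, which may depend on $n$, and for $\phi=Q(\psi)$, put
\[
N(\phi)=\max\{|Q(z)|:|z|\le2\sup\nolimits_\Sigma|\psi|\}.
\]
Constants may depend on $\psi$ but not on $Q$.

\begin{Lemma}\label{calculus}
In either case of Lemma \ref{resolvent}, $\hat\phi$ is real symmetric, $\|\hat\phi\|\le CN(\phi)$, and $\Var\tr(Z\hat\phi)\le CN(\phi)^2\|Z\|_F^2/n$. For every real symmetric $M'$,
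\[
\|\E\hat\phi-\phi_\Phi(M')\|\le CN(\phi)\big(n^{-1/2}+\|M-M'\|\big).
\]
\end{Lemma}

\begin{proof}
Take as contour the boundaries of $\{\operatorname{Im}\zeta\ge\eta,\ 1+\eta\le|\zeta|\le1/\eta\}$ and of its complex conjugate. For a small fixed $\eta$ it encloses the poles of $\psi$, and $|\psi|\le2\sup_\Sigma|\psi|$ on it. For $x\in\Sigma$,
\[
\phi(x)=\phi(\infty)+\frac1{2\pi\mathrm i}\oint\frac{\phi(\zeta)}{x-\zeta}\,d\zeta.
\]
The substitution $u=1/\zeta$ defines $\mu$. It has an atom at $0$ and a density on two curves. It is symmetric under conjugation, and its total variation is at most $CN(\phi)$.

Let $\Omega$ be the union of the segments from $0$ to the two curves. For real $x$ we have $|1-ux|\ge|\operatorname{Im}u|/|u|$. So $(\Phi^{-1}-uM')^{-1}$ is bounded on $\Omega$, uniformly over all real symmetric $M'$. Its integral against $\mu$ is $\phi_\Phi(M')$. Now decrease $\beta$ if necessary, and integrate Lemma \ref{resolvent} and the resolvent identity against $\mu$.
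\end{proof}

\begin{Lemma}\label{Tlem}
Suppose that $\Phi_l$ always satisfies the conditions in (\ref{sys}). Put $N=N(g)N(h)^4$ and $\tau_{lm}=\tr\big(g_{\Phi_l}(M_l)h(\delta M_m)^4\big)\ge0$. Then
\[
|T_{lm}-\tau_{lm}|\le C\sqrt{N\tau_{lm}}+O_P(N).
\]
\end{Lemma}

\begin{proof}
Condition on all labels and on the edges of label $0$ outside layer $l$. The five factors of $T_{lm}$ are then independent, and Lemma \ref{calculus} applies to each. Given four of them, $T_{lm}$ is the trace of the fifth against their product $Z$, and $\|Z\|_F^2\le n\|Z\|^2$. By the Efron--Stein inequality, the conditional variance of $T_{lm}$ is at most $CN^2$.

Let $\bar g$ and $\bar h_v$ be the conditional means of the factors. Off the diagonal, the mean matrix of the pairs of label $v$ differs from $\delta M_m$ by independent centered entries bounded by $\sqrt{p_m/n}$. So w.o.p.\ the difference is $O(\sqrt{p_m})$ \cite[Section 4.4]{Ver}. Hence $\|\bar h_v-h(\delta M_m)\|\le CN(h)n^{-1/4}$.

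Put $Y=h(\delta M_m)^2$, $Y_1=\bar h_1\bar h_2$ and $Y_2=\bar h_4\bar h_3$. Since $h(0)=0$, the matrix $h(\delta M_m)$ has rank at most $K\le\sqrt n$. Therefore
\[
\|Y_i-Y\|_F\le CN(h)^2\big(\sqrt K\,n^{-1/4}+\sqrt n\,n^{-1/2}\big)\le CN(h)^2,\qquad\|Y_i\|_F\le CN(h)^2\sqrt K.
\]
The conditional mean of $T_{lm}$ is $\tr(\bar gY_1Y_2^\top)$. Replacing $\bar g$ by $X=g_{\Phi_l}(M_l)$ costs at most $CNK/\sqrt n\le CN$. Finally $0\preceq X\preceq CN(g)I$, and $\tr(XY_1Y_2^\top)$ is the Frobenius inner product of $X^{1/2}Y_1$ and $X^{1/2}Y_2$. Both are within $C\sqrt N$ of $X^{1/2}Y$, whose squared norm is $\tau_{lm}$.
\end{proof}

The next lemma is where the other layers help.

\begin{Lemma}\label{boost}
Let $b^2=\sum_{m\ne l}a_m^2<1$ and $\lambda<(1-b^2)^{-1/2}$. For all small $\delta$ there is a base $\Phi_l$, computed from the edges of label $0$ outside layer $l$, with the following properties. It always satisfies the conditions in (\ref{sys}), for some fixed $\beta$. Under $H_0$, with probability tending to one, $U^\top\Phi_lU\succeq\lambda I$, where $U$ is an orthonormal basis of the common subspace.
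\end{Lemma}

\begin{proof}
In this proof we do not condition on the labels. The edges of label $0$ in the layers $m\ne l$ form an edge system with $q_e=(1-4\delta)P_{m,ij}$. Give them the weights $a_m/(b\sqrt{d_m})$ and the base $I$. Then (\ref{sys}) holds. The mean matrix is within $O(n^{-1/2})$ of
\[
M'=(1-4\delta)b^{-1}\sum_{m\ne l}a_mM_m.
\]
Under $H_0$, the column space of $M'$ is that of $U$, and its nonzero eigenvalues are at least $t=(1-4\delta)b$.

We use Mergelyan's theorem on rational approximation \cite[Chapter II]{Gam}. Since the complement of $\Sigma$ has finitely many components, every function that is continuous on $\Sigma$ and analytic in the open unit disc is a uniform limit of rational functions with poles off $\Sigma$. If the function is real on $\mathbb R$, symmetrization makes the approximants admissible. Take a continuous function, real on $\mathbb R$, that equals $1/(1-tx)$ on the disc and $1/(1-t)$ on $[1,\infty]$. Let $\phi$ be admissible and within $\delta$ of it on $\Sigma$. With $\phi_k$ the Taylor coefficients of $\phi$ at $0$,
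\[
\phi\ge\frac1{1-t^2}-\delta\ \text{ on }[t,\infty),\qquad\qquad\Big(\sum_k\phi_k^2\Big)^{1/2}\le\frac1{\sqrt{1-t^2}}+\delta.
\]
By Lemma \ref{calculus}, $\E\|U^\top(\hat\phi-\E\hat\phi)U\|_F^2\le CK^2/n\to0$. So $U^\top\hat\phi U=U^\top\phi(M')U+o_P(1)$.

We claim that $\|\hat\phi\|_F^2/n\le\sum_k\phi_k^2+o_P(1)$. By Lemma \ref{invert}(a),
\[
uH(u')-u'H(u)=(u-u')(I-uu'\mathcal D)+o(1).
\]
Multiply by $G(u)$ on the left and by $G(u')$ on the right. The left side becomes $uG(u)-u'G(u')$, and $n^{-1}\tr G(u)\to1$ in probability by Lemma \ref{resolvent}. Hence
\[
n^{-1}\tr\big(G(u)(I-uu'\mathcal D)G(u')\big)\to1
\]
boundedly and in probability for $u\ne u'$. This also holds for $u=u'=0$, so it holds for almost every pair under $|\mu|\otimes|\mu|$. Put $X_k=\int u^kG(u)\,d\mu(u)$, which is real symmetric, and note that $\int u^kd\mu=\phi_k$. Integrating against $(uu')^k$ and using $0\preceq\mathcal D\preceq I$ gives
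\[
n^{-1}\tr X_k^2=\phi_k^2+n^{-1}\tr(X_{k+1}\mathcal DX_{k+1})+o_P(1)\le\phi_k^2+n^{-1}\tr X_{k+1}^2+o_P(1).
\]
Since $X_0=\hat\phi$ and $\|X_k\|\le C(1-\beta)^k$, the claim follows by iteration.

Let $\Psi$ be $\hat\phi$ with all eigenvalues below $\delta$ raised to $\delta$, and put $\Phi_l=\sqrt n\,\Psi/\|\Psi\|_F$. As $\delta I\preceq\Psi\preceq CI$, the conditions in (\ref{sys}) always hold. Also $\Psi\succeq\hat\phi$ and $\|\Psi\|_F\le\|\hat\phi\|_F+\delta\sqrt n$. So under $H_0$, with probability tending to one,
\[
U^\top\Phi_lU\succeq\frac{(1-t^2)^{-1}-2\delta}{(1-t^2)^{-1/2}+3\delta}\,I.
\]
The ratio tends to $(1-b^2)^{-1/2}$ as $\delta\to0$.
\end{proof}

For $r\in(0,1)$ and $|x|<1$, put
\begin{equation}\label{conf}
\omega_r(x)=\arctan\sqrt{\frac{r-x}{1-rx}},
\end{equation}
where the square root has nonnegative real part. Then $\frac4\pi\operatorname{Re}\omega_r$ is harmonic in the disc slit along $[r,1)$ and takes values in $[0,1]$. It equals $0$ on the slit, $1$ on the unit circle away from $1$, and $\gamma(r)$ at the origin. Thus $\gamma(r)$ is the harmonic measure of the circle in the slit disc, seen from the origin.

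\begin{Lemma}\label{extremal}
For $r\in(0,1)$ and $\epsilon>0$ there are a fixed admissible $\psi$ and integers $k=k_n$ such that $g=\psi^{2k}$ satisfies
\[
g(0)=1,\qquad\sup_{x\ge r}g(x)\le CK^{-\gamma(r)+\epsilon},\qquad N(g)\le CK^{1-\gamma(r)+\epsilon}.
\]
\end{Lemma}

\begin{proof}
Take $r_0\in(0,r)$ with $\gamma(r_0)>\gamma(r)-\epsilon/2$, and let $\alpha=\arctan\sqrt{r_0}$. For a large fixed $j$, put
\[
\chi(x)=\cosh\big(j\,\omega_{r_0}(r_0x/r)\big)/\cosh(j\alpha).
\]
This expression is even in the square root, so it is analytic near the closed unit disc. We have $\chi(0)=1$, $|\chi|\le2e^{-j\alpha}$ on $[r,1]$, and $|\chi|\le2e^{j(\pi/4-\alpha)}$ on the disc. Extend $\chi$ to $\Sigma$ by $\chi(\pm1)/|x|$ for $\pm x\ge1$. Rational approximation, followed by adding a small constant, gives an admissible $\psi$ with $\psi(0)=1$, $|\psi|\le3e^{-j\alpha}$ on $[r,\infty)$, and $|\psi|\le3e^{j(\pi/4-\alpha)}$ on $\Sigma$.

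Take $k=\lceil2\log K/(\pi j)\rceil$. Then $\sup_{x\ge r}g\le3^{2k}K^{-\gamma(r_0)}$ and $N(g)\le C6^{2k}K^{1-\gamma(r_0)}$. For large $j$ we have $6^{2k}\le CK^{\epsilon/2}$.
\end{proof}

We can now prove the upper bound. Put $r_l=a_l(1-\sum_{m\ne l}a_m^2)^{-1/2}$. Since $\sum_ma_m^2<1$, the smallest of these numbers is $r_1=r$. Choose $r'<r$ with $\gamma(r')>\gamma-\epsilon/8$. Take $g$ from Lemma \ref{extremal} with parameters $r'$ and $\epsilon/8$, and let $h(x)=x^2/(4+x^2)$. Take $\delta$ and $\Phi_l$ from Lemma \ref{boost} with $\lambda=r'/a_l$. Then $N\le CK^{1-\gamma+\epsilon/4}$. Write $\tilde M=\Phi_l^{1/2}M_l\Phi_l^{1/2}$, so that
\[
\tau_{lm}=\tr\big(g(\tilde M)\cdot\Phi_l^{1/2}h(\delta M_m)^4\Phi_l^{1/2}\big).
\]

Under $H_0$, with probability tending to one, the nonzero eigenvalues of $\tilde M$ are at least $a_l\lambda=r'$. The second factor in the trace is positive semidefinite, has trace at most $CK$, and has its range inside that of $\tilde M$. So $\tau_{lm}\le CK\sup_{x\ge r'}g$, and Lemma \ref{Tlem} gives $T_{lm}=O_P(K^{1-\gamma+\epsilon/4})$.

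In any model, $g(\tilde M)$ dominates the projection onto the kernel of $\tilde M$. Hence, for every vector $x$,
\[
x^\top g_{\Phi_l}(M_l)x\ge\min_{y\in\operatorname{range}\Pi_l}\|\Phi_l^{1/2}(x-y)\|^2\ge\beta\|(I-\Pi_l)x\|^2.
\]
Also $h(\delta M_m)^4\succeq h(\delta a_1)^4\Pi_m$. Since
\begin{equation}\label{split}
\|\Pi_l-\Pi_m\|_F^2=\tr\big((I-\Pi_l)\Pi_m\big)+\tr\big((I-\Pi_m)\Pi_l\big),
\end{equation}
some ordered pair has $\tau_{lm}\ge\Delta/C$. For this pair, Lemma \ref{Tlem} gives $T_{lm}\ge\Delta/C-O_P(N)$. If $\Delta\ge K^{1-\gamma+\epsilon}$, the test therefore rejects with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm1}: the lower bounds}\label{lower}

Fix a small $\eta>0$. Let $x_1,\dots,x_{K-1}$ be independent uniform vectors in $\{\pm1\}^n$. For $\theta_1,\dots,\theta_{K-1}\in[0,1]^L$, put
\begin{equation}\label{prior}
P_l=(1-\eta)p_l\one\one^\top+\sqrt{p_l/n}\sum_k\theta_{kl}x_kx_k^\top.
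\end{equation}
By Hoeffding's inequality and (\ref{range}), w.o.p.\ all off-diagonal entries are within $\eta p_l/2$ of $(1-\eta)p_l$. The same holds if one term is left out. On the exceptional event we clip the probabilities to $[0,1]$. The diagonal entries are at most $p_l(1+K/\sqrt{d_l})\le p_l\sqrt{d_l}$. The Gram matrix of $(\one,x_1,\dots,x_{K-1})/\sqrt n$ is $I+o_P(1)$. So the model lies in $\mathcal G_n$ with probability tending to one, provided that each $\theta_{kl}$ is zero or at least $(1+\eta)a_l$.

\emph{Step 1: one direction.} Condition on all terms of (\ref{prior}) except the $k$th, on the above event. Let $q_{l,ij}$ be the probabilities without that term, and let $\E_0$ be the corresponding expectation. Adding the term with $x_k=x$ and $\theta_k=\theta$ has likelihood ratio
\[
\mathcal L_\theta(x)=\prod_l\prod_{i<j}\Big(1+\theta_l\sqrt{p_l/n}\;x_ix_j\frac{A_{l,ij}-q_{l,ij}}{q_{l,ij}(1-q_{l,ij})}\Big).
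\]
This is a polynomial in $\theta$, so it is defined for complex $\theta$. Let $x'$ be an independent copy of $x$, and put $z_i=x_ix_i'$ and $\zeta=\sum_iz_i/\sqrt n$. For large $n$,
\[
\E_0\big[\mathcal L_\theta(x)\overline{\mathcal L_\theta(x')}\big]=\prod_l\prod_{i<j}(1+b_{l,ij}z_iz_j),\qquad0\le b_{l,ij}\le\frac{|\theta_l|^2}{(1-3\eta)n}.
\]
Every monomial in $z$ has nonnegative mean. So the mean of this product, multiplied by $1+\zeta^2$, increases when each $b_{l,ij}$ is raised to its upper bound. If $\|\theta\|^2\le1-4\eta$, that mean is at most $\E[(1+\zeta^2)e^{(1-\eta)\zeta^2/2}]$. This is bounded, because the even moments of $\zeta$ are at most the Gaussian ones. For such complex $\theta$ we obtain
\begin{equation}\label{second}
\E_0\big|\E_x\mathcal L_\theta(x)\big|^2\le C,\qquad\qquad\E_0\big\|\E_x[\mathcal L_\theta(x)xx^\top/n]\big\|_F^2\le C/n.
\end{equation}

\emph{Step 2: two priors.} Put
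\[
\lambda^2=1-4\eta-(1+\eta)^2\sum_{l\ge2}a_l^2,\qquad\theta(y)=\big(\lambda y,(1+\eta)a_2,\dots,(1+\eta)a_L\big).
\]
Then (\ref{second}) holds for $\theta(y)$ whenever $|y|\le1$. Let $r_\eta=(1+\eta)a_1/\lambda$, which is less than one for small $\eta$, and let $\gamma_\eta=\gamma(r_\eta)$. The values $y\in\{0\}\cup[r_\eta,1]$ are allowed in (\ref{prior}).

Let $t=K\log K$. For a real polynomial $f$, let $\|f\|_{\rm s}$ and $\|f\|_{\rm d}$ be its maximum modulus on the slit $[r_\eta,1]$ and on the closed unit disc. Since $\log|f|$ is subharmonic, comparison with the harmonic function in (\ref{conf}) gives
\[
|f(0)|\le\|f\|_{\rm s}^{1-\gamma_\eta}\|f\|_{\rm d}^{\gamma_\eta}\le t^{\gamma_\eta}\|f\|_{\rm s}+t^{\gamma_\eta-1}\|f\|_{\rm d}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[r_\eta,1]$ with total variation $\|\nu\|\le t^{\gamma_\eta}$ and $|f(0)-\int f\,d\nu|\le t^{\gamma_\eta-1}\|f\|_{\rm d}$ for all such $f$. Add an atom at $1$ to make the total mass of $\nu$ equal to one. This at most doubles both bounds. With $B=2t^{\gamma_\eta}$ and $\delta_y$ the point mass at $y$, define
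\[
\nu_0=\frac{\nu^++(B-\|\nu^+\|)\delta_1}B,\qquad\qquad\nu_1=\nu_0+\frac{\delta_0-\nu}B.
\]
These are probability measures on $\{0\}\cup[r_\eta,1]$, and
\begin{equation}\label{match}
\nu_0\{0\}=0,\qquad\nu_1\{0\}=\frac1{2t^{\gamma_\eta}},\qquad\Big|\int f\,d(\nu_1-\nu_0)\Big|\le\frac{\|f\|_{\rm d}}t.
\end{equation}

\emph{Step 3: replacing one direction at a time.} Let $\theta_k=\theta(y_k)$ with independent $y_k$. If all $y_k$ have law $\nu_0$, then $H_0$ holds. If all have law $\nu_1$, then with probability tending to one $\Delta=\#\{k:y_k=0\}\ge K/(4t^{\gamma_\eta})$.

Fix a test $\varphi$, and change the law of the $y_k$ from $\nu_0$ to $\nu_1$ one index at a time. Given the other terms, the rejection probability at $y_k=y$ is $f(y)=\E_0[\varphi\,\E_x\mathcal L_{\theta(y)}(x)]$. This is a real polynomial, and $\|f\|_{\rm d}\le C$ by (\ref{second}). By (\ref{match}), the total change in the rejection probability is at most $CK/t+o(1)\to0$. Therefore
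\begin{equation}\label{lb}
\mathcal R_n\big(\tfrac14K(K\log K)^{-\gamma_\eta}\big)\to1.
\end{equation}
Since $\gamma_\eta\to\gamma$ as $\eta\to0$, this proves $\mathcal R_n(K^{1-\gamma-\epsilon})\to1$.

\emph{Step 4: estimation.} Use the prior $\nu_0$. Since $\|\hat\Pi\|_F\le\sqrt K$, the second bound in (\ref{second}) and Cauchy--Schwarz give $\E[x_k^\top\hat\Pi x_k/n]\le C\sqrt{K/n}$. With probability tending to one, the model is a null model of rank $K$ and $\Pi_1\preceq\frac2n(\one\one^\top+\sum_kx_kx_k^\top)$. Conditionally on this event, $\E\tr(\hat\Pi\Pi_1)\le C(1+K\sqrt{K/n})=o(K)$. Some model in the support of the conditioned prior satisfies the same bound. \qed

\subsection{Proof of Theorem \ref{thm2}}

Multiplying all $a_l$ by a factor less than one enlarges $\mathcal G_n$. Choose the factor so that $\sum_la_l^2$ is just below one. Then $r$ and $\gamma$ are as close to one as we wish, and Theorem \ref{thm1} gives $\mathcal R_n(K^\epsilon)\to0$.

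Now let $a_1<1$, and take $\eta$ with $(1+\eta)^2a_1^2\le1-4\eta$. In (\ref{prior}), let $\theta_k=((1+\eta)a_1,0,\dots,0)$ for $k\le j$ and $\theta_k=0$ for $k>j$. Let $\pi_j$ be the resulting rejection probability of a test. The case $j=0$ is a null model, and for fixed $j$ we have $\Delta=j$ with probability tending to one. By (\ref{second}) and Cauchy--Schwarz, $\pi_j\le C\sqrt{\pi_{j-1}}+o(1)$. So along any subsequence on which $\pi_0\to0$, we also have $\pi_{\lceil s\rceil}\to0$. Hence $\liminf_n\mathcal R_n(s)>0$. \qed

\subsection{Proofs of Theorem \ref{thm4} and Proposition \ref{indef}}

Suppose $a\log^2K\to\infty$. Take $\Phi_l=I$, $\delta=1/4$ and $\psi(x)=(x+x^2)/(4+x+x^2)$. The poles of $\psi$ are nonreal and have modulus $2$, so $\psi$ is admissible. With $\alpha=a/24$, we have $\alpha\le\psi\le1$ on $[a/4,\infty)$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
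\[
g=\Big(\frac{\mathsf T_k(1+\alpha-\psi)}{\mathsf T_k(1+\alpha)}\Big)^2,\qquad\qquad h=1-g.
\]
Since $\mathsf T_k(1+\alpha)\ge\frac12e^{k\sqrt\alpha}$, we have $0\le g\le4e^{-2k\sqrt\alpha}$ on $[a/4,\infty)$. Also $N\le C^k$. Take $k=\lfloor c_0\log K\rfloor$, with $c_0$ so small that $N\le\sqrt K$. Then $k\sqrt\alpha\to\infty$, and so
\[
\|g(M_l)-(I-\Pi_l)\|\to0,\qquad\qquad\|h(M_m/4)^4-\Pi_m\|_*=o(K).
\]
Thus $\tau_{lm}=\tr((I-\Pi_l)\Pi_m)+o(K)$. The constants in Lemma \ref{Tlem} do not depend on $a$, so $T_{lm}=\tau_{lm}+O_P(K^{3/4})$. By (\ref{split}), this proves the estimate in Theorem \ref{thm4}. Rejecting when some $T_{lm}+T_{ml}$ exceeds $\epsilon K/2$ gives $\mathcal R_n(\epsilon K)\to0$.

Conversely, suppose $a\log^2K$ is bounded along a subsequence. The proof of (\ref{lb}), with a fixed small $\eta$, remains valid when $a\to0$. Now $\gamma_\eta\le C\sqrt a$, so $(K\log K)^{\gamma_\eta}$ is bounded along the subsequence. Hence $\mathcal R_n(\epsilon K)\to1$ along it for some $\epsilon>0$. This proves Theorem \ref{thm4}.

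For Proposition \ref{indef}, note that condition (iii) was not used in Lemmas \ref{resolvent}--\ref{Tlem}, nor in the upper bound of Theorem \ref{thm3}. The lower bound of that theorem persists in a larger class. If $a_1<1$, take $\Phi_l=I$, $\delta=1/4$ and $h(x)=x^2/(4+x^2)$. Take $\psi$ and $k$ from Lemma \ref{extremal} with parameters $a_1^2$ and $\epsilon/4$, and use $g(x)=\psi(x^2)^{2k}$. The map $x\mapsto x^2$ sends $\Sigma$ into itself. So $\psi(x^2)$ is admissible, the bound on $N(g)$ is unchanged, and the bound on $g$ holds for $|x|\ge a_1$. The proof of the upper bound in Theorem \ref{thm1} now applies, with exponent $\gamma(a_1^2)=\frac4\pi\arctan a_1$. \qed

\end{document}
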